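# Matching an Oracle Without Hyperparameters: A Square-Root Law for Detecting Clusters From the Gram Matrix of Ultra High-Dimensional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for grouping $N$ objects on the basis of $P\gg N$ features use the data only through the Gram matrix. Their guarantees rest on special structure, such as weakly dependent features. We consider Gaussian clusters with arbitrary means, arbitrary unequal covariance matrices and non-vanishing proportions. Our benchmark is an oracle that knows the model, is given $n$ labeled objects, and makes the best possible use of the Gram matrix. We construct one algorithm that uses no labels and no hyperparameters. If the oracle with $n=\sqrt N/\log N$ can tell every two clusters apart better than chance, the algorithm finds the number of clusters, and its misclustering rate exceeds the oracle's error by at most $o(1)$. This holds uniformly in the dimension, the means and the covariances. The factor $\log N$ can be replaced by any divergent factor, and nothing more is possible. For $n$ of order $\sqrt N$, both conclusions fail for every method, even when the choice is between one cluster and two. In the limit $P\to\infty$ followed by $N\to\infty$, the algorithm is optimal among all Gram matrix methods, however they are tuned.

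**Keywords:** Clustering; Gram matrix; high-dimensional features; hyperparameter-free; number of clusters; oracle inequality

## I. INTRODUCTION

Studies in genomics and imaging often record thousands of features on a modest number of objects. The covariance matrices of the clusters cannot then be estimated, and most general-purpose methods work with inner products between objects. These include K-means, linkage, spectral and Euclidean kernel methods. Rahman, Johnson and Subba Rao [1] stressed that such methods should have no hyperparameters, because there are no labels on which to tune them. Their algorithm, GMAC, moves the diagonal of the Gram matrix to an extra column, fits Gaussian mixtures to the rows, and selects the number of clusters by BIC. They proved that the rows concentrate when the features are weakly dependent, and argued informally that the selection is correct.

One line of theory, beginning with [2], holds $N$ fixed. Terada [3] and Sarkar and Ghosh [4] obtain perfect clustering when differences of means or total variances dominate the fluctuations of the distances, and [4] also estimates the number of clusters. Microarray data often have strongly spiked covariances, which inflate these fluctuations. A fixed number of spikes is treated, with labels, in [5].

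A second line finds optimal error rates within structured families. It covers spherical clusters [6], anisotropic noise with a common covariance [7], [8], and unequal covariances with bounded condition numbers and well-separated means [9]. Kernel methods that exploit covariance differences are analyzed in [10] for $P$ proportional to $N$. Recent results on the number of clusters concern mixtures that are separated by their means [11], [12].

Each of these guarantees ties one method to one family of models, so the choice of family is itself a hyperparameter. The question behind [1] remains: can one untuned method do as well as the best-tuned method, whatever the dependence among the features?

We answer this question for Gaussian clusters. Informally, $N$ unlabeled objects from an unknown model can always replace $n$ labeled objects and complete knowledge of the model if and only if $n=o(\sqrt N)$. The dimension plays no role, and the clusters may overlap. The specialized results above are finer within their own families. To our knowledge, no earlier result gives a comparison that is free of the dimension and valid for all covariance matrices.

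Several ingredients are borrowed. Representing objects by inner products with random reference objects goes back at least to [13]. Our fitting step is a minimum distance estimate in the style of Yatracos [14]. Gaussian mixtures in $\mathbb R^m$ can be learned from about $m^2$ observations [15], and their components are identifiable in a dimension-free sense [16], [17]. These facts would handle the off-diagonal entries of the Gram matrix. They do not handle the diagonal, which is not Gaussian and may carry all the information. That is the purpose of Lemmas 1 and 2. Lemma 1 uses a trace decrement like that of randomly pivoted Cholesky [18], and the converse uses the second moment method for covariance testing [19].

Section II describes the transformation and Section III states its properties. Section IV gives the algorithm. Section V contains the main theorems. All proofs are in the appendices.

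### A. NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathrm{TV}\in[0,1]$ for total variation distance. A *quadratic* is a polynomial of degree at most two. The constants $c$ and $C$ are absolute and may change between appearances.

### B. FRAMEWORK

The pairs $(\delta_i,x_i)$, $i=1,\dots,N$, are independent, with
$$\Pr(\delta_i=a)=w_a,\qquad x_i\mid\delta_i=a\sim\mathcal N(\mu_a,\Sigma_a),\qquad a=1,\dots,K_0 .$$
Here $x_i\in\mathbb R^P$, $P\ge N$, and the $\Sigma_a$ are arbitrary positive definite matrices. We write $\theta$ for the whole model, including $K_0$ and $P$. The $x_i$ are the rows of $X$. The Gram matrix is $G=XX^T=(g_{i,j})$, where we omit the immaterial factor $1/P$ of [1].

The misclustering rate $\ell$ of an estimate $\hat\delta$ is the proportion of indices with $\hat\delta_i\neq\delta_i$, minimized over one-to-one renamings of the estimated labels.

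**Definition 1.1:** Draw $n+1$ objects. The *oracle* knows $\theta$, sees their Gram matrix and the first $n$ labels, and predicts the last label. Its smallest possible error probability is $R_n(\theta)$. The total variation distance between the laws of its observations when the last label is $a$ and when it is $b$ is $D_n(a,b)$.

Thus $R_n$ is nonincreasing and $D_n$ is nondecreasing in $n$. The oracle's knowledge includes the best values of any hyperparameters.

**Assumption 1:** For some $\gamma>0$, we have $w_a\ge\gamma$ for all $a$ and $D_n(a,b)\ge\gamma$ for all $a\ne b$.

The assumption asks only that the oracle beat chance on each pair. Some such condition is needed, since empty or identical clusters cannot be counted. The algorithm does not know $\gamma$.

## II. THE TRANSFORMATION ON THE GRAM MATRIX

Put $t=\sqrt{\log N}$. All results remain true for any sequence $t\to\infty$ with $t\le\sqrt{\log N}$. Let $m=\lfloor\sqrt N/t\rfloor$, and call the first $2m$ objects the *references*.

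### A. THE LONG AND SHORT VECTORS

**Definition 2.1:** For $i>2m$, let $u_i=(g_{i,1},\dots,g_{i,2m})$ and $s_i=g_{i,i}$, and let $u_i'$ consist of the first $m$ entries of $u_i$. The *long vector* of object $i$ is $(u_i,s_i)$, and its *short vector* is $(u_i',s_i)$.

These are the m-vectors of [1] with most columns removed. Given the references, they are independent across objects, and $u_i$ is exactly Gaussian within each cluster. Let $Q_a$ be the conditional law of the long vector in cluster $a$. For any law $Q$ of a long vector, $Q'$ denotes the law of the corresponding short vector.

### B. PARABOLIC COMPONENTS

Suppose that one strong factor drives the features. Then $u_i$ is nearly linear in the factor score and $s_i$ is nearly quadratic in it, so a cluster lies along a parabola. This suggests the following change to the Gaussian working model of GMAC.

**Definition 2.2:** A *parabolic component* $H$ is the law of $(u,s)$, where
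$$u\sim\mathcal N(\nu,\Gamma),\qquad s=q(u)+\sqrt v\,\zeta .$$
Here $\Gamma$ is positive definite, $q$ is a quadratic, $v>0$, and $\zeta\sim\mathcal N(0,1)$ is independent of $u$. The *resolution* of $H$ is
$$\sigma(H)=\{\mathbb E\operatorname{Var}(s\mid u')\}^{1/2}\ge\sqrt v .$$

This model need not be accurate in total variation, because $s$ given $u$ may resemble a chi-square variable with few degrees of freedom. We therefore allow errors in $s$ that are small relative to the resolution.

**Definition 2.3:** A *perturbation* of $H$ is the law of $(u,s+r)$, where $(u,s)\sim H$ and $r$ is any random variable on the same probability space with $\mathbb E|r|\le\sigma(H)/t$.

## III. APPROXIMATION AND IDENTIFIABILITY OF THE TRANSFORMED VECTORS

The first lemma shows that this allowance is enough for every covariance structure. The second group of references removes the non-Gaussian part of whatever uncertainty about $s$ the first group leaves.

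**Lemma 1:** Given the references, there are a parabolic component $H_a$ and a coupling with $(u,s)\sim H_a$ and $(u,s+r)\sim Q_a$ for which $\varepsilon_a=\mathbb E(|r|\mid\text{references})/\sigma(H_a)$ satisfies
$$\mathbb E\,\varepsilon_a^4\le\frac{2000}{w_am}.$$

Call a set of the form $\{(u,s):\alpha s+q(u)\le0\}$, with $\alpha\in\mathbb R$ and $q$ a quadratic, a *basic set*. Let $\mathcal A$ consist of the intersections of at most $\lceil t^{1/4}\rceil$ basic sets, and put
$$\|Q-\tilde Q\|_{\mathcal A}=\sup_{A\in\mathcal A}|Q(A)-\tilde Q(A)|.$$
This distance is weak enough to be estimated from $o(N)$ objects. The second lemma shows that it still determines the individual components of the short vectors.

**Lemma 2:** Consider two sequences of mixtures, indexed by $N$, with a bounded number of parabolic components. Suppose that their $\mathcal A$-distance tends to zero after each component is replaced by one of its perturbations. Then every subsequence has a further subsequence along which the components of the two mixtures can be pooled into groups such that

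1. $\mathrm{TV}(H_j',H_k')\to0$ whenever $H_j$ and $H_k$ are in the same group;
2. the two mixtures give the same limiting total weight to each group.

## IV. THE CLUSTERING ALGORITHM

Let $\hat Q$ be the empirical law of the long vectors of the $M=\lceil N/\sqrt t\,\rceil$ objects that follow the references. A mixture $\sum_k\hat w_k\hat H_k$ of parabolic components *fits* if there are perturbations $\tilde Q_k$ of the $\hat H_k$ with
$$\Big\|\sum_k\hat w_k\tilde Q_k-\hat Q\Big\|_{\mathcal A}\le t^{-1/2}.$$
To make the choice definite, we list the mixtures of each size that have rational parameters and take the first that fits.

**Algorithm 1**

*Input:* $X\in\mathbb R^{N\times P}$. *Output:* $\hat K$ and $\hat\delta$.

1. **G-step:** Compute the long vectors and $\hat Q$.
2. **Model selection:** Let $\hat K$ be the smallest number of components in a mixture that fits. Let $\sum_{k\le\hat K}\hat w_k\hat H_k$ be that mixture.
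3. **Assignment:** For $i>2m$, let $\hat\delta_i$ maximize $\hat w_k\hat h_k'(u_i',s_i)$ over $k$, where $\hat h_k'$ is the density of $\hat H_k'$. Label the references arbitrarily.

If $2m+M>N$ or no mixture fits, the algorithm returns one cluster.

Step 1 takes $O(N^{3/2}P)$ operations, and the other steps do not involve $P$. We do not claim that the search in Step 2 is efficient.

## V. A COMPARISON WITH THE ORACLE AND WITH OTHER METHODS

### A. RESULTS

**Theorem 1:** Let $n=\lfloor\sqrt N/t^2\rfloor$ and fix $\gamma>0$. As $N\to\infty$, Algorithm 1 satisfies
$$\Pr(\hat K=K_0)\to1 \tag{1}$$
and
$$\mathbb E\,\ell\le R_n(\theta)+o(1), \tag{2}$$
uniformly over all $P\ge N$ and all models that satisfy Assumption 1.

The default $t$ gives $n=\lfloor\sqrt N/\log N\rfloor$. Any other sequence $n=o(\sqrt N)$ is covered by taking $t^2=\min(\log N,\sqrt N/n)$. No larger order is possible.

**Theorem 2:** Suppose that $\limsup n/\sqrt N>0$. There is a $\gamma>0$ such that, for any dimensions $P=P_N\ge N$, no method satisfies (1) uniformly under Assumption 1, and no method satisfies (2) uniformly under Assumption 1. This remains true if the method sees all of $X$, knows $\gamma$, and knows that $K_0\le2$.

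In the regime of [1], where $P$ grows first, the square root costs nothing.

**Corollary 1:** Let $\theta_P$ be any sequence of models that satisfies Assumption 1 with fixed $\gamma$ and $n$. Put $R^*=\lim_{k\to\infty}\limsup_{P\to\infty}R_k(\theta_P)$. Then Algorithm 1 satisfies
$$\lim_{N\to\infty}\limsup_{P\to\infty}\mathbb E\,\ell=R^* .$$
Every method based on $G$, even one that depends on $\theta_P$, satisfies $\liminf_N\limsup_P\mathbb E\,\ell\ge R^*$.

A method that uses all of $X$ becomes a randomized function of $G$ when the features are rotated uniformly at random. So no method beats $R^*$ uniformly over rotations of the model. Doing better requires prior information about the coordinates, such as sparsity.

### B. AN EXPLICIT SEPARATION CONDITION

**Proposition 1:** Suppose that, for some $\eta\in(0,1]$, all $w_a\ge\eta$ and, for all $a\ne b$,
$$|\mu_a-\mu_b|^2+|\operatorname{tr}(\Sigma_a-\Sigma_b)|+\|\Sigma_a-\Sigma_b\|_F\ \ge\ \eta\,(\|\Sigma_a\|_F+\|\Sigma_b\|_F). \tag{3}$$
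Then Assumption 1 holds for all $n\ge5$, with $\gamma$ depending only on $\eta$.

For fixed $N$, the assumptions of [1] make the left side of (3) of order $P$ and the right side $O(\sqrt P)$. The Euclidean results of [4] need one of the first two terms to be of larger order than the right side. Here an arbitrarily small constant multiple suffices to count the clusters, with any dependence among the features.

For instance, Example 7 of [4] has four centered Gaussian clusters with equal traces, and the Euclidean methods tested there fail on it. It satisfies (3). Its off-diagonal entries $g_{i,j}/\sqrt P$ converge to independent centered normal variables, with variance 41 within a cluster and 9 or 25 between clusters. Hence $R^*=0$, and Algorithm 1 recovers the four clusters under any rotation of the features.

## VI. CONCLUSION

For Gaussian clusters, one untuned Gram matrix method can match every tuned one, provided it has a sample of larger order than the square of theirs. Against the oracle, that price is necessary. The method keeps the outline of GMAC. It uses only $o(\sqrt N)$ columns, regresses the diagonal quadratically on them, and replaces the likelihood by a weak distance.

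Our compactness argument gives no rate for the $o(1)$ terms, and we have no efficient implementation of Step 2. Both problems remain open, as does the extension to non-Gaussian clusters.

## APPENDIX A: PRELIMINARY RESULTS

A *Gaussian polynomial* is a polynomial in a Gaussian vector, whose dimension may vary along a sequence. We use four facts.

**(F1)** A nonzero Gaussian polynomial $f$ of degree at most $d$ satisfies $\Pr(|f|\le\epsilon\|f\|_{L^2})\le Cd\,\epsilon^{1/d}$ [20], and $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ by hypercontractivity. In particular, a sequence of bounded degree that is bounded in probability is bounded in $L^2$.

**(F2)** If Gaussian polynomials of bounded degree converge in law to a non-constant limit, they converge in total variation [21].

**(F3)** Two sequences of nondegenerate Gaussian laws are mutually contiguous if their symmetrized Kullback–Leibler divergence is bounded. If it diverges, then $\mathrm{TV}\to1$. This is the Feldman–Hájek dichotomy. For $\mathcal N(0,I)$ and $\mathcal N(b,\operatorname{diag}\lambda)$, it follows because the divergence and the negative logarithm of the Hellinger affinity,
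$$\frac12\sum_k\Big\{\frac{(\lambda_k-1)^2}{\lambda_k}+b_k^2\Big(1+\frac1{\lambda_k}\Big)\Big\}\quad\text{and}\quad\sum_k\Big\{\frac12\log\frac{1+\lambda_k}{2\sqrt{\lambda_k}}+\frac{b_k^2}{4(1+\lambda_k)}\Big\},$$
are bounded together.

**(F4)** If a statistic has means differing by $\Delta$ and variances at most $V$ under two laws, then $\mathrm{TV}\ge\Delta^2/(\Delta^2+4V)$. To see this, center the statistic at the midpoint of its means and apply the Cauchy–Schwarz inequality.

**Lemma 3:** Let $(u,s)\sim H$ for a sequence of parabolic components, and let $(\tilde s-s)/\sigma(H)\to0$ in probability. Suppose that, given $u'$, the variable $\tilde s$ has the law of a Gaussian quadratic. Then the laws of $(u',s)$ and $(u',\tilde s)$ have $\mathrm{TV}\to0$.

*Proof:* For each $\epsilon>0$ there is an $\eta>0$ with the following property. If two Gaussian quadratics $f,\tilde f$ have $\operatorname{Var}f\ge\epsilon$ and admit a coupling with $\Pr(|f-\tilde f|>\eta)\le\eta$, then their laws have $\mathrm{TV}\le\epsilon$. Otherwise, take counterexamples with $\eta\to0$ and standardize both variables by the mean and variance of $f$. Since fourth moments are bounded, $f$ has a subsequential limit in law with variance one. The variables $\tilde f$ share this limit, which contradicts (F2).

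Now rescale so that $\sigma(H)=1$. Then $\operatorname{Var}(s\mid u')$ is a nonnegative quadratic in $u'$ with mean one. By (F1), it exceeds $\epsilon$ with probability at least $1-C\sqrt\epsilon$. Applying the property conditionally on $u'$ gives $\limsup\mathrm{TV}\le\epsilon+C\sqrt\epsilon$. ∎

**Lemma 4:** Let $f_1,\dots,f_J$ be sequences of polynomials of bounded degree in a standard Gaussian vector $\xi$. Suppose that they are bounded in $L^2$ and that $\liminf\operatorname{Var}(f_j-f_k)>0$ for $j\ne k$. If $\sum_jc_je^{f_j}\to0$ in probability for constants $c_j$, then every $c_j=0$.

*Proof:* Let $\xi'$ be an independent copy of $\xi$, and put
$$p_j(\phi)=f_j(\xi\cos\phi+\xi'\sin\phi).$$
For each $\phi$, the argument is a standard Gaussian vector. So the $p_j$ are trigonometric polynomials of bounded degree with coefficients bounded in $L^2$. Pass to a subsequential limit in law of these coefficients.

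In the limit, $\sum_jc_je^{p_j(\phi)}=0$ almost surely for every rational $\phi$, and hence for all $\phi$. Before the limit, $(p_j-p_k)(0)-(p_j-p_k)(\pi/2)$ has second moment $2\operatorname{Var}(f_j-f_k)$. By (F1), its limit is almost surely nonzero. We thus obtain Laurent polynomials $p_j$ in $z=e^{\mathrm i\phi}$, with non-constant differences, such that $\sum_jc_je^{p_j}=0$ on the unit circle and therefore on $\mathbb C\setminus\{0\}$.

Suppose that some $c_j\neq0$. Take a shortest relation $\sum_jr_je^{p_j}=0$ with nonzero rational functions $r_j$. It has at least two terms. Dividing by the first term and differentiating gives a shorter relation, all of whose terms must vanish. Hence some $e^{p_j-p_k}$ with $j\ne k$ is rational. This is impossible, because it has an essential singularity at $0$ or $\infty$. ∎

## APPENDIX B: PROOF OF LEMMA 1

Let $x\sim\mathcal N(\mu_a,\Sigma_a)$ be a new object, and let $W=\mathbb E\,xx^T$. With the references held fixed, let $S_j$ be the covariance of $x$ given its inner products with the first $j$ references. Put $A_j=W^{1/2}S_jW^{1/2}$. The matrices $A_j$ decrease in the semidefinite order. They are nonzero for $j\le2m$, because $2m<P$.

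**Step 1: the residual has no dominant direction.** Write reference $j+1$ as $W^{1/2}y$. The Gaussian conditioning formula gives
$$\operatorname{tr}A_j-\operatorname{tr}A_{j+1}=\frac{y^TA_j^2y}{y^TA_jy}\ge\frac{\|A_j\|^2(e^Ty)^2}{y^TA_jy},$$
where $e$ is a leading unit eigenvector of $A_j$.

With probability $w_a$, this reference comes from cluster $a$. In that case $y$ is Gaussian with $\mathbb E\,yy^T=I$. Then $\mathbb E(e^Ty)^4\le3$, so Hölder's inequality gives $(\mathbb E|e^Ty|)^2\ge1/3$. By the Cauchy–Schwarz inequality, the expected decrement given the first $j$ references is at least $w_a\|A_j\|^2/(3\operatorname{tr}A_j)$.

Sum over $m\le j<2m$ conditionally on the first $m$ references, using $\|A_j\|\ge\|A_{2m}\|$ and $\operatorname{tr}A_j\le\operatorname{tr}A_m$. The total decrement is at most $\operatorname{tr}A_m$, so
$$\mathbb E\Big(\frac{\|A_{2m}\|}{\operatorname{tr}A_m}\Big)^2\le\frac3{w_am}. \tag{4}$$

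**Step 2: normal approximation.** Fix the references and write $S=S_{2m}$ and $A=A_{2m}$. The vector $z=\mathbb E(x\mid u)$ is affine in $u$, and $x-z\sim\mathcal N(0,S)$ is independent of $u$. Thus $W=\mathbb E\,zz^T+S$. Put $B=S^{1/2}\mathbb E(zz^T)S^{1/2}$. Since $S^{1/2}WS^{1/2}=B+S^2$ has the same eigenvalues as $A$, both $\|B\|$ and $\|S\|^2$ are at most $\|A\|$.

Let $q(u)=|z|^2+\operatorname{tr}S$. Given $u$,
$$F:=|x|^2-q(u)=\sum_k\{\lambda_k(\xi_k^2-1)+b_k\xi_k\}.$$
Here the $\xi_k$ are independent standard normal variables, the $\lambda_k$ are the eigenvalues of $S$, and $\sum_kb_k^2=4z^TSz$. The conditional variance of $F$ is $V(u)=2\operatorname{tr}S^2+4z^TSz$, whose mean is
$$v=2\operatorname{tr}S^2+4\operatorname{tr}B\ge2\operatorname{tr}A. \tag{5}$$
Let $H_a$ have the true law of $u$ and these $q$ and $v$.

Given $u$, Gaussian integration by parts shows that $\mathbb E\,F\varphi(F)=\mathbb E\,\tau\varphi'(F)$ for smooth $\varphi$, where $\tau=\sum_k(\lambda_k\xi_k+b_k)(2\lambda_k\xi_k+b_k)$. We have $\mathbb E\tau=V(u)$ and
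$$\operatorname{Var}\tau=\sum_k(8\lambda_k^4+9\lambda_k^2b_k^2)\le9\|S\|^2V(u).$$
Stein's method [22] bounds the Wasserstein-1 distance between $F$ and $\mathcal N(0,V(u))$ by $\mathbb E|\tau-V(u)|/\sqrt{V(u)}$. This is at most $3\|A\|^{1/2}$.

Next, $\operatorname{Var}(z^TSz)\le4\|B\|\operatorname{tr}B\le\|A\|v$. So the mean Wasserstein-1 distance between $\mathcal N(0,V(u))$ and $\mathcal N(0,v)$ is at most $\mathbb E|V(u)-v|/\sqrt v\le4\|A\|^{1/2}$. The quantile coupling given $u$ therefore has $\mathbb E|r|\le7\|A\|^{1/2}$.

Finally, by the law of total variance,
$$\sigma(H_a)^2=v+\mathbb E\operatorname{Var}(q(u)\mid u')=\mathbb E\operatorname{Var}(|x|^2\mid u')\ge2\operatorname{tr}A_m .$$
The last step is (5) with $m$ references in place of $2m$. Hence $\varepsilon_a^4\le(7^4/4)(\|A_{2m}\|/\operatorname{tr}A_m)^2$, and (4) completes the proof. ∎

## APPENDIX C: PROOF OF LEMMA 2

Pool the components of both mixtures. Component $H_j$ has $u$-marginal $U_j$, parameters $q_j$ and $v_j$, resolution $\sigma_j$ and perturbation $Q_j$. Pass to a subsequence on which the number of components is constant and each of the finitely many numerical sequences below has a limit, possibly infinite. Let $c_j$ be the limiting weight of $H_j$, with a minus sign for the second mixture.

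Since $\lceil t^{1/4}\rceil\to\infty$, inclusion–exclusion gives
$$\sum_jc_jQ_j(A)\to0 \tag{6}$$
whenever $A=A_N$ is a Boolean combination of a bounded number of basic sets.

**Step 1: reduction to comparable components.** Write $j\sim k$ if

- $U_j$ and $U_k$ are mutually contiguous,
- $\sigma_j/\sigma_k$ is bounded away from zero and infinity, and
- $(q_j-q_k)/\sigma_k$ is bounded in $U_k$-probability.

This is an equivalence relation. If $j\not\sim k$, we claim that some Boolean combination $E_{jk}$ of at most two basic sets has $Q_j(E_{jk})\to1$ and $Q_k(E_{jk})\to0$.

If the first condition fails, then $\mathrm{TV}(U_j,U_k)\to1$ by (F3). Take the basic set $\{\log(dU_k/dU_j)\le0\}$.

If the second condition fails, we may assume by taking complements that $\sigma_j/\sigma_k\to0$. Let $f=s-\mathbb E_{H_j}(s\mid u')$, which is $s$ minus a quadratic. Under $Q_j$ it is $O_p(\sigma_j)$. Under $H_k$ it is a Gaussian quadratic with $\mathbb Ef^2\ge\sigma_k^2$. By (F1), $|f|/\sigma_k$ is bounded away from zero in $H_k$-probability. The same holds under $Q_k$, because the perturbation is $o_p(\sigma_k)$. Take $\{|f|\le\sqrt{\sigma_j\sigma_k}\}$.

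If only the third condition fails, then $b=\|q_j-q_k\|_{L^2(U_k)}$ satisfies $b/\sigma_k\to\infty$. The function $f=s-q_j(u)$ is $O_p(\sigma_k)$ under $Q_j$, and equals $q_k-q_j+O_p(\sigma_k)$ under $Q_k$. By (F1), we may take $\{|f|\le\sqrt{b\sigma_k}\}$. This proves the claim.

Fix an equivalence class $\mathcal J$. Intersecting $A$ with $\bigcup_{j\in\mathcal J}\bigcap_{k\notin\mathcal J}E_{jk}$ shows that (6) holds with the sum restricted to $\mathcal J$. From now on all indices lie in $\mathcal J$. Call one of them $1$, and rescale $s$ so that $\sigma_1=1$. The $v_j$ are then bounded, and the perturbations are $o_p(1)$.

**Step 2: an identity between likelihood ratios.** Let $\lambda_j=\log(dU_j/dU_1)$, and consider the vector
$$F=\big(\lambda_j(u),\ s-q_j(u)\big)_{j\in\mathcal J},$$
whose dimension is fixed. By contiguity and the definition of $\sim$, it is tight under each $H_k$. Along a subsequence it converges in law to some $\Lambda_k$, under both $H_k$ and $Q_k$. Each orthant $\{F\le y\}$ is an intersection of $2|\mathcal J|$ basic sets, so (6) gives $\sum_kc_k\Lambda_k=0$.

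Let $\tilde H_k$ be $H_k$ with $v_k$ replaced by $v_k+1$. This adds an independent standard normal variable to $s$. The limit law $\tilde\Lambda_k$ of $F$ under $\tilde H_k$ is therefore the convolution of $\Lambda_k$ with a law that does not depend on $k$. Hence $\sum_kc_k\tilde\Lambda_k=0$.

The log-likelihood ratio
$$f_k=\log\frac{d\tilde H_k}{d\tilde H_1}=\lambda_k-\frac{(s-q_k)^2}{2(v_k+1)}+\frac{(s-q_1)^2}{2(v_1+1)}-\frac12\log\frac{v_k+1}{v_1+1}$$
is a polynomial in $F$ with convergent coefficients. Let $f_k^\infty$ be the limiting polynomial. Integrating continuous functions of $F$ with compact support shows that $d\tilde\Lambda_k=e^{f_k^\infty}d\tilde\Lambda_1$. So $\sum_kc_ke^{f_k^\infty}=0$ almost surely under $\tilde\Lambda_1$, that is,
$$\sum_kc_ke^{f_k}\to0\quad\text{in }\tilde H_1\text{-probability}. \tag{7}$$

**Step 3: the groups.** Under $\tilde H_1$, each $f_k$ is a Gaussian polynomial of degree at most four. It is tight, and hence bounded in $L^2$. Put $j$ and $k$ in the same group if $\operatorname{Var}(f_j-f_k)\to0$.

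For such a pair, $f_j^\infty-f_k^\infty$ is almost surely constant under $\tilde\Lambda_1$. The constant is zero, because $\tilde\Lambda_j$ and $\tilde\Lambda_k$ are both probability measures. We may therefore replace each $f_k$ in (7) by one representative of its group. Lemma 4 shows that the $c_k$ sum to zero in every group, which is assertion 2.

For the same pair, $f_j-f_k\to0$ in $\tilde H_k$-probability, since $\tilde\Lambda_k$ is absolutely continuous with respect to $\tilde\Lambda_1$. Hence
$$\mathrm{TV}(\tilde H_j,\tilde H_k)=\mathbb E_{\tilde H_k}(1-e^{f_j-f_k})_+\to0 .$$
It follows that $\mathrm{TV}(U_j,U_k)\to0$. It also follows that the distance between $\mathcal N(q_j(u),v_j+1)$ and $\mathcal N(q_k(u),v_k+1)$ tends to zero in $U_j$-probability. As the variances are bounded, $v_j-v_k\to0$ and $q_j-q_k\to0$ in probability.

Apply Lemma 3 to $H_j$ with $\tilde s=q_k(u)+\sqrt{v_k}\,\zeta$. The law of $(u',\tilde s)$ is within $\mathrm{TV}(U_j,U_k)$ of $H_k'$. This proves assertion 1. ∎

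## APPENDIX D: PROOFS OF THEOREM 1, COROLLARY 1 AND PROPOSITION 1

### Proof of Theorem 1

It suffices to treat an arbitrary sequence of models that satisfies Assumption 1. Note that $K_0\le1/\gamma$. We first show that three events have probability tending to one.

*(i) $\varepsilon_a\le1/(2t)$ for every $a$.* By Lemma 1 and Markov's inequality, this fails with probability $O(t^4/(\gamma^2m))=o(1)$.

*(ii) $\|\sum_aw_aQ_a-\hat Q\|_{\mathcal A}\le t^{-1/2}/2$.* The basic sets are defined by a linear space of functions of dimension $O(m^2)$. So $\mathcal A$ has Vapnik–Chervonenkis dimension $O(m^2t^{1/4}\log t)$ [23]. Given the references, the expected deviation is at most a constant times the square root of this dimension divided by $M$ [14]. This is $O(t^{-5/8}\sqrt{\log t})=o(t^{-1/2})$.

*(iii) $\mathrm{TV}(Q_a',Q_b')\ge\gamma/2$ for all $a\ne b$.* Form $\lfloor m/n\rfloor$ disjoint blocks of size $n$ from the first $m$ references. Given one block, let $T$ be the total variation distance between clusters $a$ and $b$ for the statistic consisting of $s$ and the inner products with that block. Revealing the training vectors can only help the oracle, so $\mathbb ET\ge D_n(a,b)\ge\gamma$. Thus $\Pr(T\ge\gamma/2)\ge\gamma/2$. The blocks are independent, their number diverges, and $\mathrm{TV}(Q_a',Q_b')$ is at least each of their values of $T$.

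On these events, the mixture $\sum_aw_aH_a$ fits with a factor of two to spare in both tolerances. A sufficiently close rational mixture then also fits: couple each rational component maximally with $H_a$, and set $r=0$ where the coupling fails. Hence $\hat K\le K_0$.

Now choose, for each $N$, any outcome in the three events. Lemma 3 gives $\mathrm{TV}(H_a',Q_a')\to0$. Apply Lemma 2 to $\sum_aw_aH_a$ and the selected mixture. By (iii), the $K_0$ true components lie in different groups. Each has weight at least $\gamma$, so its group contains a selected component. Since $\hat K\le K_0$, it contains exactly one. Therefore $\hat K=K_0$ eventually and, after renaming,
$$\Delta_N:=\sum_a\|\hat w_a\hat H_a'-w_aQ_a'\|_{L^1}\to0 .$$
This holds along a further subsequence of every subsequence, and for every choice of outcomes. So it holds uniformly on the three events, which proves (1).

Given the references, let $R$ be the smallest error probability for predicting a new label from its short vector. The assignment rule in Step 3 has error at most $R+\Delta_N$ on a new object. Given the first $m$ references, the oracle's Gram matrix is a function of the short vector. Hence $\mathbb ER\le R_m(\theta)\le R_n(\theta)$. All but $2m+M=o(N)$ objects are independent of the assignment rule, which proves (2). ∎

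### Proof of Corollary 1

The upper bound follows from Theorem 1 and the monotonicity of $D_n$.

For the lower bound, take any clustering based on $G$. Reveal the labels of a uniformly random set of $\lceil\sqrt N\rceil$ objects, and rename the estimated clusters so as to agree best with these labels. There are at most $(N+1)^{K_0}$ relevant renamings. By Hoeffding's inequality for sampling without replacement, the expected error of the chosen renaming on the whole sample is at most $\mathbb E\,\ell+C\sqrt{K_0\log N}\,N^{-1/4}$.

Each unrevealed label has now been predicted from $G$ and other labels, so its error probability is at least $R_{N-1}(\theta)$. Thus $\mathbb E\,\ell\ge R_{N-1}(\theta)-o(1)$, uniformly in $P$. ∎

### Proof of Proposition 1

Put $\mu=\mu_a-\mu_b$, $\Delta=\Sigma_a-\Sigma_b$ and $\omega=\|\Sigma_a\|_F+\|\Sigma_b\|_F$. With probability at least $\eta^5$, the training objects are $y_1,y_2,y_3$ from cluster $a$ and $y_4,y_5$ from cluster $b$. The oracle observes this event. For the new object $x$, consider
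$$Z_\pm=|x-y_1|^2\pm|x-y_4|^2,\qquad Z=\{(x-y_3)^T(y_1-y_2)\}^2-\{(x-y_3)^T(y_4-y_5)\}^2 .$$
When the label of $x$ changes, the means of $Z_-$, $Z_+$ and $Z$ change, up to sign, by
$$2|\mu|^2,\qquad2\operatorname{tr}\Delta,\qquad2(\|\Delta\|_F^2-\mu^T\Delta\mu).$$
The variances of $Z_\pm$ are at most $C(\omega^2+\omega|\mu|^2)$. By (F1), that of $Z$ is at most $C(\omega^2+\omega|\mu|^2)^2$.

If $|\mu|^2\ge\eta\omega/10$, apply (F4) to $Z_-$. Otherwise, (3) gives $|\operatorname{tr}\Delta|\ge\eta\omega/3$ or $\|\Delta\|_F\ge\eta\omega/2$, and we apply (F4) to $Z_+$ or $Z$, respectively. ∎

## APPENDIX E: PROOF OF THEOREM 2

Pass to a subsequence on which $n/\sqrt N$ is bounded away from zero. By monotonicity, we may assume that $n\le N$. Let $d=\lfloor\beta n\rfloor$ and $\rho^2=c_0/\sqrt N$, where $\beta$ and $c_0$ are small absolute constants.

For $O\in SO(d)$, put
$$J=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$
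The model $\theta_O$ has two clusters, $+$ and $-$, of equal weight. Draw $y\sim\mathcal N(\mathbf 1,I\pm\rho J)$ in $\mathbb R^{2d}$, where $\mathbf 1$ is the vector of ones. For $j\le2d$, feature $j$ is $b^{\,2d+1-j}y_j$, with $b$ large and chosen below. The remaining features are independent standard normal variables. The one-cluster model $\theta_0$ is the same with $\rho=0$.

**Step 1: the sample cannot reliably distinguish the models.** Draw $O$ from Haar measure, and let $\mathcal L$ be the likelihood ratio of the resulting law of $X$ with respect to $\theta_0$. It does not depend on the scaling by $b$.

For symmetric $A$ and $B$ of norm less than one, the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+B)$ have inner product $\det(I-AB)^{-1/2}$ under $\mathcal N(0,I)$. Therefore $\mathbb E_0\mathcal L^2=\mathbb E\,k(U)^N$, where $U$ is Haar distributed on $SO(d)$ and
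$$k(U)=\tfrac12\{\det(I-\rho^2U)^{-1}+\det(I+\rho^2U)^{-1}\}.$$
Expanding the logarithms of the determinants gives
$$k(U)=\exp\{\tfrac12\rho^4\operatorname{tr}U^2+O(\rho^8d)\}\,\cosh\{\rho^2\operatorname{tr}U+O(\rho^6d)\}.$$
Since $\cosh z\le e^{z^2/2}$ and $d\le N$,
$$N\log k(U)\le c_0^2\{(\operatorname{tr}U)^2+\tfrac12\operatorname{tr}U^2\}+O(1).$$

A function on $SO(d)$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $z$ with probability at most $2e^{-cdz^2/L^2}$ [24]. The functions $\operatorname{tr}U$ and $\operatorname{tr}U^2$ have means $0$ and $1$ and are $2\sqrt d$-Lipschitz. So $\mathbb E_0\mathcal L^2$ is bounded if $c_0$ is small. Consequently, an event whose probability tends to zero under $\theta_0$ also has probability tending to zero under $\theta_O$, on average over $O$.

**Step 2: the oracle can distinguish the two clusters.** We first construct a statistic from the vectors $y$, and then show that it can be approximated from $G$.

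With probability tending to one, the training set contains $\lfloor n/3\rfloor+2$ objects of cluster $+$. Set one aside, with vector $y^\circ$. From $\lfloor n/3\rfloor+1$ others, compute the sample mean $\bar y$ and the lower triangular Cholesky factor $\hat L$ of the sample covariance.

The Cholesky factor of $I+\rho J$ is
$$L=\begin{pmatrix}I&0\\\rho O^T&\sqrt{1-\rho^2}\,I\end{pmatrix},$$
so $\|L-I\|\le2\rho$. By Bartlett's decomposition, $\lfloor n/3\rfloor^{1/2}L^{-1}\hat L$ has independent standard normal entries below the diagonal and chi-distributed entries on it. Thus, with probability tending to one uniformly in $O$,
$$\|\hat L^{-1}-I\|\le C\sqrt\beta,\qquad|\bar y-\mathbf 1|\le1 .$$
We condition on this event.

Let $E$ be the diagonal matrix of the signs of $\hat L^{-1}\bar y$. Since $|\hat L^{-1}\bar y-\mathbf 1|^2\le C\beta d$, at most $C\beta d$ of these signs are negative. For small $\beta$, the matrix $B=E\hat L^{-1}$ therefore satisfies
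$$\|B\|\le2,\qquad\|B-I\|_F\le C\sqrt{\beta d},\qquad\operatorname{tr}(B^TJBJ)\ge d .$$

For the new object, with vector $y$, define
$$Z=T(y)-T(y^\circ),\qquad T(y)=(y-\bar y)^TB^TJB(y-\bar y).$$
Given $B$ and $\bar y$, the mean of $Z$ is zero for label $+$, and is $-2\rho\operatorname{tr}(B^TJBJ)\le-2\rho d$ for label $-$. Its second moment is at most $C(d+\rho^2d^2)$ in both cases. By (F4), the two laws of $Z$, after the conditioning is removed, have
$$\mathrm{TV}\ge\frac{c\rho^2d}{1+\rho^2d}-o(1).$$
Since $\rho^2d$ is bounded away from zero, this is at least $2\gamma$ for all large $N$ and all $O$, for some $\gamma\in(0,1/2]$.

Now fix $N$ and $P$. Let $Y_j\in\mathbb R^{n+1}$ list coordinate $j$ of the vectors $y$ of the oracle's objects. Its Gram matrix is
$$\sum_{j\le2d}b^{\,2(2d+1-j)}Y_jY_j^T+G_0,$$
where $G_0$ does not depend on $b$. As $b\to\infty$, the span of the leading $j$ eigenvectors converges almost surely to the span of $Y_1,\dots,Y_j$, for each $j\le2d$. Up to the signs of the eigenvectors, the rows of the matrix of $2d$ leading eigenvectors thus converge to the vectors $y$, all multiplied by one invertible lower triangular matrix.

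The statistic $Z$ is unchanged by such a multiplication, and it is almost everywhere continuous. Computing it from the eigenvectors therefore gives a statistic available to the oracle that converges almost surely to $Z$. Total variation is lower semicontinuous under weak convergence, so $\liminf_{b\to\infty}D_n(+,-)\ge2\gamma$ for every $O$. Choose $b$ so large that $D_n(+,-)\ge\gamma$ on a set $\Omega$ of Haar measure at least $1/2$.

**Step 3: conclusion.** The models $\theta_0$ and $\theta_O$, $O\in\Omega$, satisfy Assumption 1. Moreover, $R_n(\theta_0)=0$ and
$$R_n(\theta_O)=\tfrac12\{1-D_n(+,-)\}\le\tfrac12(1-\gamma).$$

A method that satisfies (1) reports one cluster with probability tending to one under $\theta_0$. By Step 1, it does the same on average over $O\in\Omega$, which contradicts (1).

A method that satisfies (2) puts all but $o_p(N)$ objects in one cluster under $\theta_0$. By Step 1, it does the same on average over $O\in\Omega$. Its misclustering rate then tends to $1/2$, which contradicts (2). ∎

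## REFERENCES

[1] S. Rahman, V. E. Johnson, and S. Subba Rao, "A hyperparameter-free, fast and efficient framework to detect clusters from limited samples based on ultra high-dimensional features," *IEEE Access*, vol. 10, pp. 116844–116857, 2022.

[2] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *J. Roy. Stat. Soc. B*, vol. 67, 2005.

[3] Y. Terada, "Clustering for high-dimension, low-sample size data using distance vectors," arXiv:1312.3386.

[4] S. Sarkar and A. K. Ghosh, "On perfect clustering of high dimension, low sample size data," arXiv:1612.09121.

[5] M. Aoshima and K. Yata, "Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models," arXiv:1710.10768.

[6] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, vol. 50, 2022.

[7] E. Abbe, J. Fan, and K. Wang, "An $\ell_p$ theory of PCA and spectral clustering," *Ann. Statist.*, vol. 50, 2022.

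[8] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602.

[9] C. Huang and Y. Gu, "Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates," arXiv:2502.02580.

[10] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Stat.*, vol. 10, 2016.

[11] H. Qing, "Fast estimation of Gaussian mixture components via centering and singular value thresholding," arXiv:2604.19091.

[12] É. Gassiat and Z. Naulet, "Minimax estimation of the order of separated Gaussian location mixtures," arXiv:2612.04129.

[13] M.-F. Balcan, A. Blum, and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Mach. Learn.*, vol. 65, 2006.

[14] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

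[15] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan, "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM*, vol. 67, 2020.

[16] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala, "Robustly learning mixtures of $k$ arbitrary Gaussians," in *Proc. STOC*, 2022.

[17] A. Liu and A. Moitra, "Settling the robust learnability of mixtures of Gaussians," in *Proc. STOC*, 2021.

[18] Y. Chen, E. Epperly, J. Tropp, and R. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," *Commun. Pure Appl. Math.*, vol. 78, 2025.

[19] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

[20] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

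[21] I. Nourdin and G. Poly, "Convergence in total variation on Wiener chaos," *Stochastic Process. Appl.*, vol. 123, 2013.

[22] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press, 2012.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[24] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.
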